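\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[comma,sort&compress]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\def\cinP{\stackrel{P}{\to}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\bz{\boldsymbol z}
\def\gh{\hat\gamma}
\def\Ss{\mathcal{S}^*}

\begin{document}

\title[QQ Plots and Ties]{QQ Plots, Ties\\ and the Possible Limits of the Least Squares Slope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $n$ iid observations whose tail is regularly varying with index $-\alpha$. When $k\to\infty$ and $k/n\to0$, the logarithmic QQ plot of the $k$ largest converges as a random closed set to a ray of slope $1/\alpha$, and its least squares slope converges to $1/\alpha$. We show that if tied observations are drawn as one point, as in a log-log plot of the empirical tail, the set keeps its limit but the slope need not. For nondecreasing $k$ we find all the constants to which the slope can converge in probability as the distribution varies. They fill the interval $[1/(2\alpha),2/\alpha]$ if $\log k/\log n\to1$, and otherwise $1/\alpha$ is the only one. For integer valued data with $jP[X=j]=O(P[X\ge j])$, merging ties makes thresholding unnecessary: the slope through the whole plot is strongly consistent. This condition cannot be relaxed by any factor tending to infinity. If $P[X=j]=cj^{-\alpha-1}(1+O(1/j))$, that slope is asymptotically normal, at the slow rate $n^{1/(2\alpha+2)}$.
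\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A heavy tailed model is often checked by plotting the logarithms of the largest observations against exponential quantiles, and the tail index is then read off from a fitted line. Let $X,X_1,X_2,\dots$ be iid on $[1,\infty)$ with distribution $F$, where $\bar F=1-F\in RV_{-\alpha}$ and $\alpha>0$. Write $\gamma=1/\alpha$. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics and put $X_{(n+1)}=0$. The QQ plot of the $k=k(n)\le n$ largest observations is
$$
\mathcal S_{n,k}=\Bigl\{\Bigl(-\log\frac jk,\ \log\frac{X_{(j)}}{X_{(k)}}\Bigr):1\le j\le k\Bigr\}.
$$
Its least squares (LS) slope was studied by \citet{kratz:resnick:1996}, \citet{schultze:steinebach:1996}, \citet{beirlant:1996} and \citet{csorgo:viharos:1997}. \citet{das:resnick:2008} viewed the plot as a random closed set. For $k\to\infty$ and $k/n\to0$, they proved that it converges in probability, in the Fell topology, to the ray $\mathcal T=\{(x,\gamma x):x\ge0\}$. They then used this to show that the slope converges to $\gamma$. Weak limits for the set were added by \citet{das:ghosh:2013}.

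The passage from the set to the slope is delicate. Proposition 5.1 of \citet{das:resnick:2008} assumes that the points do not pile up at their centroid, and their Example 5.1 is a deterministic sequence of sets in which such a pile ruins the slope. The plot $\mathcal S_{n,k}$ escapes this because every observation, tied or not, gets its own rank. It is common, however, to draw one point for each distinct value. This gives
\begin{equation}\label{eqn:defS}
\Ss_{n,k}=\Bigl\{\Bigl(-\log\frac jk,\ \log\frac{X_{(j)}}{X_{(k)}}\Bigr):1\le j\le k,\ X_{(j)}>X_{(j+1)}\Bigr\},
\end{equation}
which is the log-log plot of the empirical tail at the observed values, up to a rigid motion. We denote its slope by $\gh_{n,k}$, with the value $0$ if there are fewer than two points. For continuous $F$ the two plots coincide almost surely. For every $F$ as above they have the same limit $\mathcal T$ when $k\to\infty$ and $k/n\to0$.

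We determine how far the slope result extends to $\Ss_{n,k}$. Fix $\alpha$ and a nondecreasing sequence $k\to\infty$ with $k/n\to0$. Let $\Lambda(k)$ be the set of constants $m\in[0,\infty]$ such that $\gh_{n,k}\cinP m$ for some $F$ with $\bar F\in RV_{-\alpha}$. Our main result is
\begin{equation}\label{eqn:main}
\Lambda(k)=
\begin{cases}
\bigl[\,1/(2\alpha),\ 2/\alpha\,\bigr], & \text{if } \log k/\log n\to1,\\[1mm]
\{1/\alpha\}, & \text{otherwise.}
\end{cases}
\end{equation}
For instance, with $k=\lceil n/\log n\rceil$ there is an $F$ with $\bar F(x)\sim x^{-\alpha}$ whose plot converges in probability to a ray of slope $1/\alpha$ while its LS slope converges almost surely to $2/\alpha$. No $F$ with $\bar F\in RV_{-\alpha}$ gives a larger limit. Note that \eqref{eqn:main} describes the limits that can occur; it does not assert that the slope converges for every $F$. The distributions giving wrong limits are discrete, but are not carried by a lattice.

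Ties can also help. \citet{das:resnick:2008} introduce the threshold because the limit of the full plot depends on the slowly varying part of $\bar F$. For integer valued data with $jP[X=j]=O(P[X\ge j])$, we show that the full merged plot gives $\gh_{n,n}\to1/\alpha$ almost surely. For laws of Zipf type we also find the exact rate, which is $n^{1/(2\alpha+2)}$.

Earlier work on tied heavy tailed data has other aims. \citet{matsui:2013} analyze the Hill estimator for rounded Pareto samples, \citet{bertail:2024} propose an estimator for discrete regularly varying laws, and \citet{wang:2026} studies the bias of automatically thresholded fits to network degrees. Simulations by \citet{bauke:2007} and \citet{clauset:2009} show that log-log regressions, run with the axes in the opposite roles to ours, perform poorly on discrete power laws. We know of no earlier limit theory for $\gh_{n,k}$ in the presence of ties.

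Section \ref{sec:prelim} collects facts about least squares lines and counts of distinct values. Section \ref{sec:plot} proves convergence of the set and replaces its slope by that of a measure depending only on $n$ and the threshold. Section \ref{sec:bound} restricts the possible limits. The factor two there comes from the covering argument behind the weak type inequality for the uncentered Hardy--Littlewood maximal function; see \citet{grafakos:1997}. Section \ref{sec:example} constructs the examples and completes the proof of \eqref{eqn:main}. It builds on the idea of a dominating pile from Example 5.1 of \citet{das:resnick:2008}. The new difficulty is to move the pile to infinity without ever letting the slope return to $1/\alpha$. Section \ref{sec:integer} treats integer valued data.

\section{Preliminaries}\label{sec:prelim}

\subsection{Regular variation}
Throughout, $X\ge1$ and $\bar F\in RV_{-\alpha}$. Put
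$$
G(v)=P[X\ge v],\qquad p(v)=P[X=v],\qquad \xi(v)=-\log G(v).
$$
Regular variation gives $p(v)/G(v)\to0$, so the jumps of $\xi$ tend to zero. By Potter's bounds \citep[Theorem 1.5.6]{bgt:1987}, for each $\epsilon>0$ there is $v_0$ such that
\begin{equation}\label{eqn:potter}
\bigl|\log(w/v)-\gamma(\xi(w)-\xi(v))\bigr|\le\epsilon\bigl(1+\xi(w)-\xi(v)\bigr),\qquad v_0\le v\le w.
\end{equation}
In particular $\xi(v)\sim\alpha\log v$, and $\log(w/v)=O(1+\xi(w)-\xi(v))$ uniformly in $1\le v\le w$.

Let $Q(u)=F^\leftarrow(1-u)$ for $0<u<1$ and $Q(1)=0$. Then
\begin{equation}\label{eqn:Q}
\bar F(Q(u))\le u\le G(Q(u)),\qquad P[G(X)\le u]\le u.
\end{equation}
We take $X_i=Q(U_i)$ with $U_i$ iid uniform. Thus $X_{(j)}=Q(U_{j:n})$, where $U_{1:n}\le\dots\le U_{n:n}$ and $U_{n+1:n}=1$. We call $F$ \emph{locally finite} if it is carried by a set having finitely many points in each bounded interval.

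\subsection{Least squares line through a measure}
Let $\nu$ be a measure on $\R^2$ with bounded support, total mass $|\nu|\in(0,\infty)$ and centroid $(\bar x(\nu),\bar y(\nu))$. Define
$$
V(\nu)=\int(x-\bar x)^2\,d\nu,\qquad C(\nu)=\int(x-\bar x)(y-\bar y)\,d\nu,\qquad LS(\nu)=\frac{C(\nu)}{V(\nu)}.
$$
A finite set is identified with its counting measure. We use the identities
\begin{align}
C(\nu)&=\frac1{2|\nu|}\iint(x-x')(y-y')\,d\nu\,d\nu,\label{eqn:pair}\\
C(\nu+\kappa)&=C(\nu)+C(\kappa)+\frac{|\nu||\kappa|}{|\nu|+|\kappa|}\bigl(\bar x(\nu)-\bar x(\kappa)\bigr)\bigl(\bar y(\nu)-\bar y(\kappa)\bigr),\label{eqn:sum}
\end{align}
and their analogues for $V$. By \eqref{eqn:sum}, $V$ increases with the measure. Also, if both coordinates vary by at most $D$ on the support, deleting mass $B$ changes $V$ and $C$ by at most $2BD^2$.

A measure on $[1,\infty)$ is identified with its image under $v\mapsto(\xi(v),\log v)$. Both coordinates are nondecreasing in $v$, so $C\ge0$ for such measures. We say that a measure has \emph{range} $D$ if it is carried by an interval on which $\xi$ and $\log$ each vary by at most $D$.

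\begin{Lemma}\label{lem:perturb}
Suppose $\nu+\nu'$ has range $D$, $0\le\epsilon\le1/2$, and $|\nu'(I)-\nu(I)|\le\epsilon\nu(I)+B$ for all intervals $I$. Then
$$|C(\nu')-C(\nu)|\le7\epsilon C(\nu)+3BD^2,$$
and the same holds for $V$.
\end{Lemma}

\begin{proof}
By Hoeffding's covariance identity, $C(\nu)$ is the integral over a square of side $D$ of
$$
\nu\{\xi>s,\ \log>t\}-\nu\{\xi>s\}\,\nu\{\log>t\}/|\nu|.
$$
The sets $\{\xi>s\}$ and $\{\log>t\}$ are nested half-lines. They cut $[1,\infty)$ into three consecutive intervals, of masses $a,b,c$ say, and the integrand equals $ac/(a+b+c)$. Multiplying $a,b,c$ by factors in $[1-\epsilon,1+\epsilon]$ changes this by a relative amount at most $7\epsilon$. Its partial derivatives are bounded by $1$, so further changes of size $B$ add at most $3B$. The proof for $V$ is identical.
\end{proof}

The next lemma is a version of Proposition 5.1 of \citet{das:resnick:2008} for growing ranges.

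\begin{Lemma}\label{lem:nopile}
Let $\lambda_n$ have range $D_n$, with $V(\lambda_n)/D_n^2\to\infty$ and $\sup_n\lambda_n[1,v]<\infty$ for each $v$. If $V(\lambda_n)/|\lambda_n|$ is bounded away from $0$, then $LS(\lambda_n)\to\gamma$.
\end{Lemma}

\begin{proof}
Fix $\epsilon$ and take $v_0$ from \eqref{eqn:potter}. Deleting the mass below $v_0$ changes $V$ and $C$ by $o(V(\lambda_n))$. For the measure $\lambda$ that remains, \eqref{eqn:potter}, \eqref{eqn:pair} and the Cauchy--Schwarz inequality give $|LS(\lambda)-\gamma|\le\epsilon\bigl(1+\sqrt{|\lambda|/V(\lambda)}\bigr)$.
\end{proof}

\subsection{Counting distinct values}
The expected number of distinct values of $X_1,\dots,X_n$ in a set $A$ is
$$
\mu_n(A)=\sum_{v\in A}\bigl(1-(1-p(v))^n\bigr)+nF_c(A),
$$
where $F_c$ is the continuous part of $F$. Such counts are classical in occupancy theory \citep{karlin:1967}. We have
\begin{equation}\label{eqn:mu}
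\mu_n\le nF,\qquad \mu_n\le\mu_{n'}\le\frac{n'}n\,\mu_n\quad(n\le n').
\end{equation}
If no atom in $A$ has mass above $p^*$, then $1-(1-p)^n\ge\frac12\min(np,1)$ gives
\begin{equation}\label{eqn:mulower}
\mu_n(A)\ge\tfrac12F(A)\min(n,1/p^*).
\end{equation}

Call a threshold $t$ \emph{admissible} for $(n,k)$ if $t=Q(u)$ for some $u\le1$ with $k/(2n)\le u\le2k/n$. By \eqref{eqn:Q},
\begin{equation}\label{eqn:adm}
\xi(v)>\log(2n/k)\ \Longrightarrow\ v>t\ \Longrightarrow\ \xi(v)\ge\log(n/(2k)).
\end{equation}
Let $\nu_{n,t}$ be the restriction of $\mu_n$ to $\{v>t:\xi(v)\le\log n\}$. The cut at $\log n$ discards mass at most $1$, by \eqref{eqn:Q} and \eqref{eqn:mu}. Write $L=\log k$.

\begin{Lemma}\label{lem:spread}
Let $k\to\infty$. Uniformly in admissible $t$, the measure $\nu_{n,t}$ has range $O(L)$, and
$$|\nu_{n,t}|/L\to\infty,\qquad V(\nu_{n,t})/L^3\to\infty.$$
\end{Lemma}

\begin{proof}
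The range follows from \eqref{eqn:adm} and \eqref{eqn:potter}. Let $A=\{a\le\xi<a+1\}$ with $\log n-L/2\le a\le\log n-L/10$. Then $a\to\infty$, so $F(A)\ge e^{-a}/2$ eventually and the atoms in $A$ have mass $o(e^{-a})$. Since $ne^{-a}\ge k^{1/10}$, \eqref{eqn:mulower} shows that $\nu_{n,t}(A)\to\infty$ uniformly. Hence the sets where $(\log n-\xi)/L$ lies in $[0.1,0.2]$ and in $[0.4,0.5]$ both have mass of larger order than $L$. On one of them, $|\xi-\bar x(\nu_{n,t})|\ge L/10$.
\end{proof}

We also need an inequality of \citet{blm:2000}. Let $Z\ge0$ be a function of independent variables. Suppose there are functions $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then
\begin{equation}\label{eqn:blm}
P[|Z-\E Z|\ge s]\le2\exp\Bigl(-\frac{s^2}{2\E Z+2s/3}\Bigr),\qquad s>0.
\end{equation}
This applies to the number $N_n(I)$ of observations in $I$ and to the number $N_n^*(I)$ of distinct values in $I$. In both cases $Z_i$ is the count without $X_i$.

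\section{QQ plots with ties: The set and its slope}\label{sec:plot}

Merging ties has no effect on the limit set.

\begin{Proposition}\label{prop:set}
If $k\to\infty$ and $k/n\to0$, then $\Ss_{n,k}\cinP\mathcal T$ in the Fell topology.
\end{Proposition}

\begin{proof}
We use the facts from the proof of Proposition 4.1 of \citet{das:resnick:2008}. Every subsequence has a further subsequence along which, almost surely, $X_{(\lceil kt\rceil)}/X_{(k)}\to t^{-\gamma}$ locally uniformly on $(0,1]$ and $\mathcal S_{n,k}\to\mathcal T$. Since $\Ss_{n,k}\subset\mathcal S_{n,k}$, all limit points of $\Ss_{n,k}$ lie in $\mathcal T$. If $0<s<t\le1$, then eventually $X_{(\lceil ks\rceil)}>X_{(\lceil kt\rceil)}$, so \eqref{eqn:defS} retains some $j$ with $\lceil ks\rceil\le j<\lceil kt\rceil$. Therefore every point of $\mathcal T$ is a limit of points of $\Ss_{n,k}$.
\end{proof}

The slope, on the other hand, depends on how the distinct values are spread along the ray.

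\begin{Proposition}\label{prop:reduce}
Let $k\to\infty$, $k\le n$, and $T_n=X_{(k+1)}$. Then $T_n$ is admissible with probability tending to $1$, and
$$
\frac{\gh_{n,k}-LS(\nu_{n,T_n})}{1+LS(\nu_{n,T_n})}\cinP0.
$$
If $k\ge\sqrt n$ for large $n$, then almost surely $T_n$ is eventually admissible and the ratio tends to $0$.
\end{Proposition}

\begin{proof}
Fix $0<\epsilon<1/10$. We claim that, for a suitable $B=B(\epsilon)$, the following hold outside an event of probability $O(k^{-4})$.
\begin{enumerate}
\item $T_n$ is admissible.
\item $G(X_i)\ge k^{-4}/n$ for all $i\le n$.
\item For all intervals $I\subset\{v:G(v)\le2k/n\}$,
$$|N_n(I)-nF(I)|\le\epsilon nF(I)+BL,\qquad|N_n^*(I)-\mu_n(I)|\le\epsilon\mu_n(I)+BL.$$
\end{enumerate}
Claim (1) is a binomial estimate and (2) follows from \eqref{eqn:Q}. For (3), cut $\{G\le2k/n\}$ at the points $Q(i/n)$. This gives $O(k)$ cells, each either a point or an interval of $F$-mass at most $1/n$. Apply \eqref{eqn:blm} with $s=\epsilon\E Z+18L/\epsilon$ to the $O(k^2)$ unions of consecutive cells. Each failure probability is at most $2k^{-6}$. Any interval lies between two such unions whose $nF$-masses differ by at most $2$, so (3) follows. We now assume (1)--(3).

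Let $R(v)=N_n[v,\infty)$. Up to translation, $\Ss_{n,k}$ consists of the points $(-\log R(v),\log v)$, where $v$ runs through the observed values above $T_n$. Let $\hat\nu$ be the counting measure of these values, which as usual places them at $(\xi(v),\log v)$. Write $\nu=\nu_{n,T_n}$. By (1) and (2), $\nu+\hat\nu$ has range $O(L)$. By (3) and Lemma \ref{lem:perturb},
\begin{equation}\label{eqn:step1}
|C(\hat\nu)-C(\nu)|\le7\epsilon C(\nu)+O(L^3),
\end{equation}
and likewise for $V$.

It remains to replace $\xi$ by $-\log R$. Delete from both $\hat\nu$ and $\Ss_{n,k}$ the values with $R(v)<BL/\epsilon$. The ranks $R(v)$ are distinct, so there are $O(L)$ such values, and $V$ and $C$ change by $O(L^3)$. For remaining values $v<w$, the two horizontal distances are
$$
\Delta=\log\Bigl(1+\frac{F[v,w)}{G(w)}\Bigr),\qquad\hat\Delta=\log\Bigl(1+\frac{N_n[v,w)}{R(w)}\Bigr).
$$
By (3), $|R(w)-nG(w)|\le\epsilon nG(w)+\epsilon R(w)$. Applying (3) also to $[v,w)$ gives
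$$
\Bigl|\frac{N_n[v,w)}{R(w)}-\frac{F[v,w)}{G(w)}\Bigr|\le4\epsilon\frac{F[v,w)}{G(w)}+\frac{BL}{R(w)}.
$$
The function $\log(1+z)$ is concave and $1$-Lipschitz on $[0,\infty)$, so $|\hat\Delta-\Delta|\le4\epsilon\Delta+BL/R(w)$. Insert this in \eqref{eqn:pair}. All distances are $O(L)$ and $\sum_w1/R(w)\le1+L$, so the terms $BL/R(w)$ contribute $O(L^3)$ to both $V$ and $C$. Together with \eqref{eqn:step1}, this gives an absolute constant $K$ such that
$$
|C(\Ss_{n,k})-C(\nu)|\le K\epsilon C(\nu)+O(L^3),\qquad|V(\Ss_{n,k})-V(\nu)|\le K\epsilon V(\nu)+O(L^3).
$$
Since $L^3=o(V(\nu))$ by Lemma \ref{lem:spread} and $\epsilon$ is arbitrary, convergence in probability follows. If $k\ge\sqrt n$, the exceptional probabilities are summable.
\end{proof}

\section{Limits of the LS slope: A factor of two}\label{sec:bound}

\begin{Proposition}\label{prop:bound}
Let $k\le n$ be nondecreasing with $k\to\infty$. Assume that $k/n\to0$ or that $F$ is locally finite. Suppose $\gh_{n,k}\cinP m$ for a constant $m\in[0,\infty]$. Then:
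\begin{enumerate}
\item[(i)] $\gamma/2\le m\le2\gamma$;
\item[(ii)] $m=\gamma$, unless $\log k/\log n\to1$;
\item[(iii)] $m=\gamma$ if $k=n$ and $X$ is integer valued.
\end{enumerate}
\end{Proposition}

The proof rests on two lemmas. The first finds points of the quantile curve from which no chord is too steep, and points from which no chord is too flat. The second shows that the centroid of the plot cannot skip them. Let
$$\Gamma=\{(x,y):y\ge0,\ \xi(e^y)\le x\le\xi(e^y+)\}.$$
This is a continuous curve from the origin which contains all the points $(\xi(v),\log v)$. Along it both coordinates are nondecreasing and unbounded, and $y/x\to\gamma$.

\begin{Lemma}\label{lem:cover}
If $c>2\gamma$, there are arbitrarily distant points $(x_0,y_0)\in\Gamma$ such that $|y-y_0|\le c|x-x_0|$ for all $(x,y)\in\Gamma$. If $0<c<\gamma/2$, the same holds with the inequality reversed.
\end{Lemma}

\begin{proof}
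Let $h$ be the Lebesgue--Stieltjes measure of the function equal to $\sup\{y:(x,y)\in\Gamma\}$ for $x\ge0$ and to $0$ for $x<0$. Suppose the first assertion fails. Then every $x_0$ beyond some $a$ is an endpoint of a closed, possibly degenerate, interval $I$ with $h(I)>c|I|$. Enlarge $I$ to an open interval with the same property.

Given $T>a$, cover $[a,T]$ by finitely many of these intervals, and discard redundant ones so that no point lies in more than two. Their union is an interval with right endpoint $b>T$. Therefore
$$
c(b-a)\le c\sum|I|<\sum h(I)\le2h(-\infty,b)=(2\gamma+o(1))\,b
$$
as $T\to\infty$, which is impossible. The second assertion follows by exchanging the coordinates.
\end{proof}

Assume now the hypotheses of Proposition \ref{prop:bound}. By Chebyshev's inequality,
\begin{equation}\label{eqn:un}
|(n+1)u-(k+1)|\le2\sqrt{k+1}
\end{equation}
holds for $u=U_{k+1:n}$ with probability at least $3/4$. By Proposition \ref{prop:reduce}, $LS(\nu_{n,T_n})\cinP m$. So we can choose non-random $u_n$ satisfying \eqref{eqn:un} such that, with $t_n=Q(u_n)$ and $\nu_n=\nu_{n,t_n}$,
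$$LS(\nu_n)\to m.$$
When $k=n$ we take $u_n=1$. The $t_n$ are admissible for large $n$.

Put $\nu_n'=\nu_{n+1,t_n}$. Let $\mathcal P_n$ be the path of measures that runs linearly from $\nu_n$ to $\nu_n'$ and then, only if $t_{n+1}>t_n$, continues linearly to $\nu_{n+1}$. Each $\lambda\in\mathcal P_n$ dominates $\nu_n$ or $\nu_{n+1}$. Hence it has range $O(L)$ and $V(\lambda)/L^3\to\infty$, uniformly. Moreover, for fixed $v$ the masses $\lambda[1,v]$ are bounded. This follows from \eqref{eqn:adm} if $k/n\to0$, and is immediate if $F$ is locally finite. In particular, both coordinates of the centroid of $\nu_n$ tend to infinity.

\begin{Lemma}\label{lem:path}
We have $LS(\lambda)\to m$ as $n\to\infty$, uniformly in $\lambda\in\mathcal P_n$. If $n$ is large and $\bar x(\nu_n)<z\le\bar x(\nu_{n+1})$, then some $\lambda\in\mathcal P_n$ has $\bar x(\lambda)=z$. The same is true of $\bar y$.
\end{Lemma}

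\begin{proof}
By \eqref{eqn:mu}, $0\le\nu_n'(I)-\nu_n(I)\le\nu_n(I)/n+2$ for all intervals $I$. Lemmas \ref{lem:perturb} and \ref{lem:spread} then give uniform convergence on the first segment.

Suppose $t_{n+1}>t_n$, so that $u_{n+1}<u_n$. Both $k(n)$ and $j\mapsto j-2\sqrt j$, $j\ge1$, are nondecreasing. Hence \eqref{eqn:un} yields
\begin{equation}\label{eqn:smallstep}
n(u_n-u_{n+1})=O(\sqrt k),\qquad\log(u_n/u_{n+1})=O(1/\sqrt k).
\end{equation}
The measure $\kappa=\nu_n'-\nu_{n+1}$ is carried by $(t_n,t_{n+1}]$, where $u_{n+1}\le G\le u_n$. On this interval $\xi$ varies by $O(1/\sqrt k)$ and $\log$ varies by $O(1)$. Also $|\kappa|\le1+(n+1)(u_n-u_{n+1})=O(\sqrt k)$. Thus $V(\kappa)$ and $C(\kappa)$ are $O(1)$.

If $\kappa\ne0$, let $d_x,d_y\ge0$ be the differences between the centroids of $\nu_{n+1}$ and $\kappa$. By \eqref{eqn:sum},
$$
LS(\nu_{n+1}+s\kappa)=\frac{C(\nu_{n+1})+w(s)d_xd_y+O(1)}{V(\nu_{n+1})+w(s)d_x^2+O(1)},\qquad0\le s\le1,
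$$
where $w(s)$ is nonnegative and increasing. The $O(1)$ terms are negligible because $V(\nu_{n+1})\to\infty$. Without them the ratio is monotone in $s$. It tends to $m$ at $s=0$ and at $s=1$, hence uniformly on $[0,1]$.

If $t_{n+1}\le t_n$, then $\nu_{n+1}$ is obtained from $\nu_n'$ by adding mass below all of $\nu_n'$, which increases neither coordinate of the centroid. So in both cases $\mathcal P_n$ ends at a measure whose centroid is coordinatewise at least that of $\nu_{n+1}$. The intermediate value theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
(i) Suppose $m>c>2\gamma$. By Lemma \ref{lem:path}, every large number is the mean abscissa of some measure $\lambda$ on $\Gamma$ with $LS(\lambda)>c$. Apply this to the abscissa $x_0$ of a distant point given by Lemma \ref{lem:cover}. Then
$$
C(\lambda)=\int(x-x_0)(y-y_0)\,d\lambda\le c\int(x-x_0)^2\,d\lambda=cV(\lambda),
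$$
a contradiction. If $m<c<\gamma/2$, choose instead $\lambda$ with $LS(\lambda)<c$ and $\bar y(\lambda)=y_0$, where $(x_0,y_0)$ comes from the second part of Lemma \ref{lem:cover}. Since $(x-x_0)(y-y_0)\ge0$ on $\Gamma$,
$$
C(\lambda)=\int(x-x_0)(y-y_0)\,d\lambda\ge c\int(x-x_0)^2\,d\lambda\ge cV(\lambda),
$$
again a contradiction.

(ii) Suppose $m\ne\gamma$, and fix a large $n_0$. For large integers $j$, let $n_j$ be the first $n\ge n_0$ with $\bar x(\nu_{n+1})\ge j$. Then $n_j$ is nondecreasing and tends to infinity. Choose $\lambda_j\in\mathcal P_{n_j}$ with $\bar x(\lambda_j)=j$. Lemma \ref{lem:nopile}, applied to subsequences, forces $V(\lambda_j)/|\lambda_j|\to0$. So, with $A_j=\{v:|\xi(v)-j|<1/3\}$,
\begin{equation}\label{eqn:pile}
\lambda_j(A_j)\sim|\lambda_j|\to\infty.
\end{equation}
Put $a_j=\mu_{n_j}(A_j)$. Since $\lambda_j\le2\mu_{n_j}$, we have $a_j\ge|\lambda_j|/3$ for large $j$.

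All the mass of $\lambda_j$ has $\xi\ge-\log u_{n_j}$, so $-\log u_{n_j}\le j$. By \eqref{eqn:smallstep}, $A_{j+1}$ then lies above both $t_{n_j}$ and $t_{n_j+1}$. Consequently
$$\mu_{n_j}(A_{j+1})\le\lambda_j(A_{j+1})+1=o(a_j),$$
and \eqref{eqn:mu} gives
$$
\frac{a_{j+1}}{n_{j+1}}\le\frac{\mu_{n_j}(A_{j+1})}{n_j}=o\Bigl(\frac{a_j}{n_j}\Bigr).
$$
As $a_j\ge1$, it follows that $(\log n_j)/j\to\infty$. Finally, for $n_{j-1}<n\le n_j$ we have
$$\log(n/(2k))\le\bar x(\nu_n)<j=o(\log n).$$
Thus $\log k/\log n\to1$.

(iii) Suppose again that $m\ne\gamma$. Now $t_n=0$, so \eqref{eqn:mu} and \eqref{eqn:pile} give
$$a_j\le\mu_{n_{j+1}}(A_j)\le\lambda_{j+1}(A_j)+1=o(a_{j+1}).$$
Hence $(\log a_j)/j\to\infty$. But $a_j$ is at most the number of integers in $A_j$, which is $e^{O(j)}$.
\end{proof}

\section{Limits of the LS slope: Every permitted value occurs}\label{sec:example}

\begin{Proposition}\label{prop:example}
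Let $\gamma/2\le m\le2\gamma$, and let $k\le n$ satisfy $\log k/\log n\to1$. There is a locally finite $F$ with $\bar F(x)\sim x^{-\alpha}$ such that $\gh_{n,k'}\to m$ almost surely for every sequence $k'$ with $k\le k'\le n$.
\end{Proposition}

The quantile curve will be a fine zigzag with overlapping chords of slope close to $m$. Large atoms carry almost all the probability. Small atoms, placed at the ends of the chords, supply almost all the plotted points. As $n$ grows, the centroid alternately slides along a chord and moves vertically to the next one. Neither motion disturbs the slope.

\begin{proof}
\emph{Step 1: The chords.} Let $\eta_i=\sup\{\log(n/k)/\log n:n>e^i\}$, so that $\eta_i\downarrow0$. Choose integers $\omega_i\uparrow\infty$ growing so slowly that
$$
\omega_0=2,\qquad\omega_{i+1}\le\omega_i+1,\qquad\omega_i\le2+\sqrt i,\qquad\eta_i\omega_i^2\to0.
$$
Write $m=\gamma(2-\theta)/(1+\theta)$ with $\theta\in[0,1]$, and take $\theta_i\in[1/\omega_i,1-1/\omega_i]$ with $\theta_i\to\theta$. Define points $\bz_j=(x_j,y_j)$ by $\bz_0=(0,0)$ and
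$$
\bz_{2i+1}-\bz_{2i}=\frac{(\theta_i,\ \gamma(1-\theta_i))}{\omega_i},\qquad
\bz_{2i+2}-\bz_{2i+1}=\frac{(1-\theta_i,\ \gamma\theta_i)}{\omega_i}.
$$
Then $y_{2i}=\gamma x_{2i}$, $i/\omega_i\le x_{2i}\le i/2$ and $x_{2i}=o(i)$. The two horizontal steps above are at least $\omega_i^{-2}$. The chord from $\bz_{2i}$ to $\bz_{2i+3}$ has slope
$$
m_i=\gamma\,\frac{1/\omega_i+(1-\theta_{i+1})/\omega_{i+1}}{1/\omega_i+\theta_{i+1}/\omega_{i+1}}\to m.
$$

Let $\rho_{2i}$ and $\rho_{2i+1}$ be the probability measures on $\{\bz_{2i},\bz_{2i+3}\}$ with mean abscissas $(x_{2i}+x_{2i+1})/2$ and $(x_{2i+2}+x_{2i+3})/2$ respectively. Both have slope $m_i$, and both have $V\ge c\,\omega_i^{-4}$ for an absolute $c>0$. The measures $\rho_{2i}$ and $\rho_{2i+1}$ lie on one line, while $\rho_{2i+1}$ and $\rho_{2i+2}$ have the same mean abscissa. By \eqref{eqn:sum}, for $i=\lfloor l/2\rfloor$ and \emph{any} weights $w,w'>0$,
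\begin{equation}\label{eqn:mix}
LS(w\rho_l+w'\rho_{l+1})\text{ lies between $m_i$ and $m_{i+1}$.}
\end{equation}

\emph{Step 2: The distribution.} Put $M_l=\prod_{r=0}^l\omega_{\lfloor r/2\rfloor}^{10}$. \emph{Group $l$} consists of $M_l$ small atoms, each of mass $M_l^{-2}$. With $i=\lfloor l/2\rfloor$, assign $\lfloor M_l\rho_l\{\bz_{2i}\}\rfloor$ of them to \emph{site} $2i$ and the others to site $2i+3$.

Site $j$ is to have total mass $q_j=e^{-x_j}-e^{-x_{j+1}}$. For $j\in\{2i,2i+3\}$ we have $q_j\ge\frac12e^{-(i+2)/2}\omega_{i+1}^{-2}$, and the small atoms at site $j$ have total mass at most
$$2/M_{2i}\le2^{1-20i}\omega_i^{-10}\le2^{-i}q_j/10.$$
Site $1$ has no small atoms. At each site, give the remaining mass to one large atom. Place the atoms of site $j$ at distinct values $v$ satisfying
$$y_j\le\log v<y_j+2^{-j}(y_{j+1}-y_j),$$
with the large atom on top. Since $\sum q_j=1$, this defines a locally finite $F$ on $[1,\infty)$.

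Every atom $v$ of site $j$ has $\xi(v)\ge x_j$, and $(\xi(v),\log v)$ is within $O(2^{-j/2})$ of $\bz_j$. For $y_j\le\log v<y_{j+1}$ we have $e^{-x_{j+1}}\le\bar F(v)\le e^{-x_j}$. The steps tend to zero and $y_{2i}=\gamma x_{2i}$, so $\bar F(v)\sim v^{-\alpha}$.

\emph{Step 3: Two groups dominate.} For large $n$ define $l$ by $M_l^2\le n<M_{l+1}^2$, and put $i=\lfloor l/2\rfloor$ and $\omega=\omega_i$. Then $i<\log n=O(i\log\omega)$, and so
$$
\log(2n/k')\le\log2+O(\eta_i\,i\log\omega)=o(i/\omega)=o(x_{2i}).
$$
Let $t$ be admissible for $(n,k')$. By \eqref{eqn:adm} and $x_{2i+6}=o(i)$, the measure $\nu_{n,t}$ includes all of groups $l$ and $l+1$.

The $\mu_n$-mass $w_r$ of group $r$ lies between $\frac12\min(M_r,n/M_r)$ and $\min(M_r,n/M_r)$. Thus $w_*=w_l+w_{l+1}$ is at least $\frac12\max(M_l,n/M_{l+1})$. For $d\ge1$, the groups $l-d$ and $l+1+d$ therefore have mass $O(2^{-d}\omega^{-10}w_*)$, and they lie within $O(d)$ of $\bz_{2i}$.

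Next, $x_{2r}\ge r/(2+\sqrt r)$ shows that $\nu_{n,t}$ includes only $O(\log^2n)$ large atoms. Each has $\mu_n$-mass at most $1$ and lies within $O(\log n)$ of $\bz_{2i}$. Moreover $\log^4n=O(i^8)$, while $\omega^{-10}w_*\ge2^{20i-1}$. So the part $\kappa$ of $\nu_{n,t}$ outside groups $l$ and $l+1$ satisfies
$$\int(1+|\bz-\bz_{2i}|^2)\,d\kappa=O(\omega^{-10}w_*).$$

By \eqref{eqn:sum}, deleting $\kappa$ changes $V$ and $C$ by $O(\omega^{-10}w_*)$. Moving the remaining atoms to the points $\bz_j$ changes them by $O(2^{-i}w_*)$, and undoing the rounding changes them by $O(1)$. With $\lambda=w_l\rho_l+w_{l+1}\rho_{l+1}$, we obtain
$$
|V(\nu_{n,t})-V(\lambda)|+|C(\nu_{n,t})-C(\lambda)|=O(\omega^{-10}w_*)=O(\omega^{-6})\,V(\lambda).
$$
By \eqref{eqn:mix}, $LS(\nu_{n,t})\to m$ uniformly in admissible $t$. Since $k'\ge\sqrt n$ eventually, Proposition \ref{prop:reduce} gives $\gh_{n,k'}\to m$ almost surely.
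\end{proof}

\begin{Corollary}\label{cor:main}
For every nondecreasing $k\to\infty$ with $k/n\to0$, the set $\Lambda(k)$ is given by \eqref{eqn:main}. For $k=n$, the constant limits in probability of $\gh_{n,n}$, as $F$ ranges over the locally finite laws with $\bar F\in RV_{-\alpha}$, form the interval $[1/(2\alpha),2/\alpha]$.
\end{Corollary}

\begin{proof}
Combine Propositions \ref{prop:bound} and \ref{prop:example}. The value $1/\alpha$ always belongs to $\Lambda(k)$: Pareto samples have no ties, and their slope is consistent by Proposition 6.1 of \citet{das:resnick:2008}.
\end{proof}

Monotonicity of $k$ cannot be dropped from Proposition \ref{prop:bound}.

\begin{Example}\label{eg:nonmonotone}
For every $m\in[0,\infty]$ there are an $F$ with $\bar F(x)\sim x^{-\alpha}$ and a sequence $k\to\infty$ with $k/n\to0$ such that $\gh_{n,k}\to m$ almost surely.

Repeat Steps 1 and 2 with $\eta_i=0$ and two changes. Choose $\theta_i$ so that $\gamma(1-\theta_i)/\theta_i\to m$. Let $\rho_{2i}=\rho_{2i+1}$ be uniform on $\{\bz_{2i},\bz_{2i+1}\}$, so that groups $2i$ and $2i+1$ occupy sites $2i$ and $2i+1$. For $M_{2i-1}^2\le n<M_{2i+1}^2$ put
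$$k=\lfloor n\exp(-(x_{2i-1}+x_{2i})/2)\rfloor.$$
Then $k\ge\sqrt n$ eventually, and \eqref{eqn:blm} gives $nU_{k+1:n}/k=1+O(n^{-1/8})$ almost surely. Since $x_{2i}-x_{2i-1}\ge\omega_i^{-2}$, the threshold $T_n$ is eventually the large atom of site $2i-1$. This removes all groups before $2i$.

Now $w_*=w_{2i}+w_{2i+1}\ge n/(2M_{2i+1})\ge M_{2i-1}/(2\omega_i^{20})$, which grows exponentially in $i$. The estimates of Step 3 for the later groups and the large atoms therefore apply with $\lambda=w_*\rho_{2i}$. Since $LS(\rho_{2i})=\gamma(1-\theta_i)/\theta_i$, the claim follows from Proposition \ref{prop:reduce}.
\end{Example}

\section{Slope of the LS line for integer valued data}\label{sec:integer}

For counts, the distinct values cannot be packed arbitrarily closely. A mild condition on the probabilities then excludes a pile altogether, whether or not there is a threshold.

\begin{Proposition}\label{prop:count}
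Let $X$ be integer valued, with $\bar F\in RV_{-\alpha}$ and
\begin{equation}\label{eqn:cond}
jp(j)=O(G(j)).
\end{equation}
Then $\gh_{n,k}\cinP1/\alpha$ for every $k\to\infty$ with $k\le n$. The convergence is almost sure if $k\ge\sqrt n$ eventually, and in particular if $k=n$.
\end{Proposition}

Condition \eqref{eqn:cond} holds if $p$ is ultimately nonincreasing, since then $\lfloor j/2\rfloor p(j)\le G(j/2)=O(G(j))$ for large $j$.

\begin{proof}
Let $B_r=[2^r,2^{r+1})$. Clearly $\mu_n(B_r)\le\min(2^r,nG(2^r))$. For large $r$, $F(B_r)$ has the same order as $G(2^r)$, so \eqref{eqn:cond} and \eqref{eqn:mulower} give a lower bound of the same order, uniformly in $n$. Hence for each $d\ge1$ there is $c_d>0$ such that
\begin{equation}\label{eqn:blocks}
\mu_n(B_{r+d})\ge c_d\,\mu_n(B_r)\qquad\text{for all $n$ and all large $r$.}
\end{equation}

By Proposition \ref{prop:reduce} and Lemmas \ref{lem:nopile} and \ref{lem:spread}, it suffices to rule out $V(\nu)/|\nu|\to0$ along a sequence of measures $\nu=\nu_{n,t}$ with $t$ admissible. Along such a sequence, all but $o(|\nu|)$ of the mass lies in $A=\{|\xi-\bar x(\nu)|\le1\}$. By \eqref{eqn:potter}, $A$ is contained in $d$ consecutive blocks, for a fixed $d$. One of them, $B_r$, has $\nu(B_r)\ge|\nu|/(2d)$, and $r\to\infty$ because $\nu(B_r)\le2^r$. The block $B_{r+d}$ lies above $t$ and outside $A$. By \eqref{eqn:blocks}, $\nu(B_{r+d})\ge c_d|\nu|/(2d)-1$. This is a contradiction, since $|\nu|\to\infty$.
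\end{proof}

The next example shows that the boundedness in \eqref{eqn:cond} is the best possible condition of its kind.

\begin{Example}\label{eg:sharp}
Given $1\le\psi(j)\to\infty$, there is an integer valued law with $G(j)\sim j^{-\alpha}$ and $jp(j)=O(\psi(j)G(j))$ for which $\gh_{n,n}$ has no constant limit in probability.

Choose an infinite set $A\ni1$ of positive integers with density zero, such that the gap following $j\in A$ is at most $\psi(j)$ and is $o(j)$. Put $a_i=2^{4^i}$, and let $w_i\in(0,1/2]$ tend to $0$. Let $H(x)=x^{-\alpha}$, except that $H(x)=a_i^\alpha x^{-2\alpha}$ on the window $[a_i,(1+w_i)a_i]$ and $H$ is constant from there to $(1+w_i)^2a_i$. This function is continuous and nonincreasing. Let $F$ be carried by $A$ together with the integers in the windows, with $G=H$ on this set. The stated bounds on $G$ and $p$ hold, and $G(x)\le x^{-\alpha}$.

Take $a=a_i$ and $n=\lceil a^{\alpha+1}\rceil$. The integers in the $i$th window give points on a line of slope $\gamma/2$. All but the last have $\mu_n$-mass bounded away from zero, so they have $V\ge cw_i^3a$ provided $w_ia\to\infty$. For $2\le K\le a$, the integral of $1+\log^2(v/a)$ against the rest of $\mu_n$ is at most
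$$
\sum_{j\in A,\ j\le Ka}\bigl(1+\log^2(j/a)\bigr)+O(a^{1/4}\log^2a)+O(aK^{-\alpha}\log^2K).
$$
The last two terms account for the earlier windows and for $v>Ka$. Since $A$ has density zero, letting $K\to\infty$ slowly bounds this by $\epsilon_ia$, where $a^{-3/4}\le\epsilon_i\to0$ and $\epsilon_i$ does not depend on the choice of the $w_i$. Take $w_i=\min(\epsilon_i^{1/4},1/2)$. By \eqref{eqn:sum}, $LS(\nu_{n,0})\to\gamma/2$ along these $n$, and hence $\gh_{n,n}\to\gamma/2$ almost surely along them. Proposition \ref{prop:bound}(iii) shows that the full sequence has no constant limit in probability.
\end{Example}

We close by finding the price of dispensing with the threshold. For laws of Zipf type, most distinct values are of order $n^{1/(\alpha+1)}$, and so are their ranks. Merging ties thus acts like a threshold with $k$ of that order.

Let $\pi(s)=1-\exp(-s^{-\alpha-1})$ and $\pi_0=\int_0^\infty\pi(s)\,ds$. Let $\beta$ and $\sigma^2$ be the mean and variance of $\log s$ under the density $\pi/\pi_0$. Define
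$$
\tau^2=\frac1{\alpha^2\sigma^4}\int_0^\infty u^{\alpha-1}\Bigl(\int_u^\infty(\log s-\beta)\frac{\pi(s)}{\pi_0}\,ds\Bigr)^2du\in(0,\infty).
$$

\begin{Proposition}\label{prop:clt}
Let $X$ be integer valued with $p(j)=cj^{-\alpha-1}(1+O(1/j))$, where $c>0$. Then
$$
(cn)^{1/(2\alpha+2)}\bigl(\gh_{n,n}-1/\alpha\bigr)\Rightarrow N(0,\tau^2).
$$
\end{Proposition}

\begin{proof}
Put $b=(cn)^{1/(\alpha+1)}$, $y_j=\log(j/b)$, $R(j)=N_n[j,\infty)$ and $Z_j=R(j)/(nG(j))-1$. Let $I_j$ be the indicator that the value $j$ is observed. We have $G(j)=(c/\alpha)j^{-\alpha}(1+O(1/j))$. So, after a translation, the plot consists of the points $(x_j,y_j)$ with $I_j=1$, where
$$x_j=\alpha y_j-e_j,\qquad e_j=\log(1+Z_j)+O(1/j).$$
With averages taken over observed $j$, it follows that
\begin{equation}\label{eqn:rep}
\gh_{n,n}-\gamma=\frac{\sum I_j(y_j-\bar y)e_j-\gamma\sum I_j(e_j-\bar e)^2}{\sum I_j(x_j-\bar x)^2}.
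\end{equation}

Let $J$ be the largest $j$ with $nG(j)\ge\log^2n$. By \eqref{eqn:blm} and \eqref{eqn:Q}, the following hold with probability tending to $1$. Uniformly in $j\le J$, we have $Z_j=o(1)$ and $Z_j^2=O(\log n/R(j))$. There are $O(\log^2n)$ observed values above $J$. At all observed values, $y_j$ and $e_j$ are $O(\log n)$. Since $\sum I_j/R(j)\le1+\log n$, we get $\sum I_je_j^2=O_P(\log^4n)$, and the numerator of \eqref{eqn:rep} equals
\begin{equation}\label{eqn:num}
\sum_{j\le J}I_j(y_j-\bar y)Z_j+O_P(\log^4n).
\end{equation}

The $I_j$ are negatively correlated, $\E I_{\lceil bs\rceil}\to\pi(s)$, and $\E I_j=O(\min(1,(j/b)^{-\alpha-1}))$. A mean and variance calculation therefore gives
\begin{equation}\label{eqn:lln}
\frac1b\sum_jI_jf(j/b)\cinP\int_0^\infty f(s)\pi(s)\,ds
\end{equation}
for piecewise continuous $f$ with $f(s)=O(1+\log^2s)$. Thus $\bar y\cinP\beta$, and the denominator of \eqref{eqn:rep}, divided by $b$, tends in probability to $\alpha^2\pi_0\sigma^2$.

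Since $nG(\lceil bs\rceil)/b\to s^{-\alpha}/\alpha$, the functional limit theorem for the tail empirical process \citep[Theorem 9.1]{resnick:2007}, applied to the uniform variables, gives
$$\sqrt b\,Z_{\lceil bs\rceil}\Rightarrow\sqrt\alpha\,s^\alpha W(s^{-\alpha})$$
on compact subsets of $(0,\infty)$, where $W$ is standard Brownian motion. The limit is continuous. By \eqref{eqn:lln}, the part of the sum in \eqref{eqn:num} with $\delta\le j/b\le1/\delta$, divided by $\sqrt b$, converges in distribution to
$$
\sqrt\alpha\int_\delta^{1/\delta}(\log s-\beta)\,s^\alpha W(s^{-\alpha})\,\pi(s)\,ds.
$$

For the other terms, note that $\E|Z_j|\le(nG(j))^{-1/2}$, and that $\E(|Z_j|\mid X_1=j)\le2(nG(j))^{-1/2}$ when $j\le J$ and $p(j)>0$. Using $I_j\le\sum_i1\{X_i=j\}$, we obtain with $s=j/b$
$$
\E I_j|Z_j|=O\bigl(b^{-1/2}s^{\alpha/2}\min(1,s^{-\alpha-1})\bigr).
$$
The function $(1+|\log s|)s^{\alpha/2}\min(1,s^{-\alpha-1})$ is integrable. So these terms, divided by $\sqrt b$, are negligible as $n\to\infty$ and then $\delta\downarrow0$. Hence
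$$
\sqrt b\,(\gh_{n,n}-\gamma)\Rightarrow\frac1{\alpha^{3/2}\sigma^2}\int_0^\infty(\log s-\beta)\,s^\alpha W(s^{-\alpha})\frac{\pi(s)}{\pi_0}\,ds.
$$
The process $s^\alpha W(s^{-\alpha})$ has covariance $\min(s,t)^\alpha=\int_0^{\min(s,t)}\alpha u^{\alpha-1}du$, so the limit is centered normal with variance $\tau^2$.
\end{proof}

\begin{Remark}
For $\alpha=2$ the error has exact order $n^{-1/6}$. This holds even for the zeta law $p(j)=j^{-3}/\zeta(3)$, where maximum likelihood within the zeta family has error of order $n^{-1/2}$.
\end{Remark}

\begin{thebibliography}{99}

\bibitem[Bauke(2007)]{bauke:2007}
H.~Bauke. Parameter estimation for power-law distributions by maximum likelihood methods. \emph{Eur. Phys. J. B}, 58:167--173, 2007.

\bibitem[Beirlant et~al.(1996)]{beirlant:1996}
J.~Beirlant, P.~Vynckier, and J.~L. Teugels. Tail index estimation, Pareto quantile plots, and regression diagnostics. \emph{J. Amer. Statist. Assoc.}, 91:1659--1667, 1996.

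\bibitem[Bertail et~al.(2024)]{bertail:2024}
P.~Bertail, S.~Cl\'emen\c{c}on, and C.~Fern\'andez. Tail index estimation for discrete heavy-tailed distributions. arXiv:2407.05281, 2024.

\bibitem[Bingham et~al.(1987)]{bgt:1987}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Boucheron et~al.(2000)]{blm:2000}
S.~Boucheron, G.~Lugosi, and P.~Massart. A sharp concentration inequality with applications. \emph{Random Structures Algorithms}, 16:277--292, 2000.

\bibitem[Clauset et~al.(2009)]{clauset:2009}
A.~Clauset, C.~R. Shalizi, and M.~E.~J. Newman. Power-law distributions in empirical data. \emph{SIAM Rev.}, 51:661--703, 2009.

\bibitem[Cs\"org\H{o} and Viharos(1997)]{csorgo:viharos:1997}
S.~Cs\"org\H{o} and L.~Viharos. Asymptotic normality of least-squares estimators of tail indices. \emph{Bernoulli}, 3:351--370, 1997.

\bibitem[Das and Ghosh(2013)]{das:ghosh:2013}
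B.~Das and S.~Ghosh. Weak limits for exploratory plots in the analysis of extremes. \emph{Bernoulli}, 19:308--343, 2013.

\bibitem[Das and Resnick(2008)]{das:resnick:2008}
B.~Das and S.~I. Resnick. QQ plots, random sets and data from a heavy tailed distribution. \emph{Stoch. Models}, 24:103--132, 2008. Numbered results are cited from arXiv:math/0702551.

\bibitem[Grafakos and Montgomery-Smith(1997)]{grafakos:1997}
L.~Grafakos and S.~Montgomery-Smith. Best constants for uncentred maximal functions. \emph{Bull. London Math. Soc.}, 29:60--64, 1997.

\bibitem[Karlin(1967)]{karlin:1967}
S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.}, 17:373--401, 1967.

\bibitem[Kratz and Resnick(1996)]{kratz:resnick:1996}
M.~Kratz and S.~I. Resnick. The qq-estimator and heavy tails. \emph{Stoch. Models}, 12:699--724, 1996.

\bibitem[Matsui et~al.(2013)]{matsui:2013}
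M.~Matsui, T.~Mikosch, and L.~Tafakori. Estimation of the tail index for lattice-valued sequences. \emph{Extremes}, 16:429--455, 2013.

\bibitem[Resnick(2007)]{resnick:2007}
S.~I. Resnick. \emph{Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}. Springer, New York, 2007.

\bibitem[Schultze and Steinebach(1996)]{schultze:steinebach:1996}
J.~Schultze and J.~Steinebach. On least squares estimates of an exponential tail coefficient. \emph{Statist. Decisions}, 14:353--372, 1996.

\bibitem[Wang(2026)]{wang:2026}
T.~Wang. Automatic threshold selection leaves finite-degree bias in network power-law fits. arXiv:2611.16817, 2026.

\end{thebibliography}

\end{document}
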